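\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sco}{sco}
\DeclareMathOperator{\scl}{scl}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\wsup}{WSup}
\DeclareMathOperator{\wmin}{WMin}
\DeclareMathOperator{\Aff}{Aff}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\L{\mathcal{L}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
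\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}

\begin{document}

\title{\large\bf Sectional representation of epigraphs of conjugate mappings
via a single separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be the feasible set of the robust convex vector problem
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S,\ \forall u\in\U\},
\]
posed in locally convex spaces, the objective space being ordered by a cone
$K$. Dinh and Long proved that, for each $k\in\inte K$, the set
$\epi(F+I_A)^*$ is the closure of the $k$-sectionally convex hull of the union
of the epigraphs of the conjugates of the Lagrangians. We prove this theorem
directly, by separating a polytope from a product of closed convex sets. The
separating functional supplies all the multipliers at once, and the required
convex combination is an arithmetic mean. No result of scalar conjugate
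duality is used. The proof also weakens the hypotheses: $F$ need only have a
closed epigraph, instead of being positively $K$-lower semicontinuous.
\end{abstract}

\section{Introduction}

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces with topological
duals $X^*,Y^*,Z^*$. The symbols $\cl$, $\inte$ and $\co$ stand for closure,
interior and convex hull. We fix closed convex cones $K\subsetneq Y$ and
$S\subset Z$, with $\inte K\neq\emptyset$.

Our subject is the \emph{robust vector optimization problem}
\cite{Robust,DL18,DL}
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S,\ \forall u\in\U\}.
\]
Its data are a nonempty uncertainty set $\U$, a set $C\subset X$, and proper
mappings $F\colon X\to Y^\bullet$ and $G_u\colon X\to Z^\bullet$. The feasible
set
\[
A:=C\cap\bigcap_{u\in\U}G_u^{-1}(-S)
\]
is always supposed to meet $\dom F$.

Farkas lemmas and duality theorems for (RVP) depend on a description of
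$\epi(F+I_A)^*$ in terms of the data. For problems without uncertainty, such
descriptions are given in \cite[Theorem 8.2]{Bot} when $Y=\R$ and in
\cite{DGLL} for general $Y$. See also \cite{DL21a,DL21b} for closure-free
formulas under regularity conditions. For robust problems, the main theorem of
Dinh and Long \cite[Theorem 4.1]{DL} states that, under convexity and
closedness assumptions and with no constraint qualification,
\begin{equation}\label{eq:intro}
\epi(F+I_A)^*=\cl\Big(\sco_k\bigcup_{(z^*,u)\in S^+\times\U}
\epi\big(F+I_C+(k\cdot z^*)\circ G_u\big)^*\Big)
\end{equation}
for every $k\in\inte K$. Here $\sco_k$ is the $k$-sectionally convex hull.

The only earlier proof of \eqref{eq:intro} known to us is that of \cite{DL},
which extends the method of \cite{DGLL}. It first separates in $Y$ to obtain a
functional $y^*$. It then applies two scalar duality theorems to $y^*\circ F$,
namely the formula for the conjugate of a supremum \cite[Lemma 2.2]{LiNg} and
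the formula for a cone constraint \cite[Theorem 8.2]{Bot}. Finally, it lifts
the resulting net of convex combinations back to $\L(X,Y)\times Y$.

We replace all these stages by one application of the strict separation
theorem. The objective and each constraint get their own factor of a product
set, which is separated from a large polytope placed on the diagonal. A
feasible point shows that the coefficient of the objective is positive, so no
degenerate hyperplane has to be treated. The size of the polytope gives the
convergence. The scalar case of \eqref{eq:intro}, which \cite{DL} needs as an
input, comes out as a special case. Since $y^*\circ F$ is never formed, its
lower semicontinuity is not needed. Example~\ref{ex} shows that the reduction
to $y^*\circ F$ can fail under our hypothesis.

Several ingredients are borrowed. Sectional convexity and the easy inclusion
in \eqref{eq:intro} are from \cite{DL}, and corrections along the direction
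$k$ already occur in \cite{DGLL}. Our set $D$ in Section~4 is the epigraph of
the scalarization of the objective by the functional of Gerth and Weidner
\cite{GW}; see \cite{Heyde} for another use of this functional in vector
duality. Writing an intersection as a product cut by a diagonal is a classical
device (see, e.g., \cite{Pierra}), and so is the description of weak$^*$
neighborhoods as polars of polytopes. Our contribution is to combine these
ideas into a direct proof.

Section~2 fixes the notation. Section~3 recalls sectional convexity and states
the separation theorem. Section~4 proves \eqref{eq:intro} and its variants,
and Section~5 records the resulting Farkas lemma. The elementary known facts
that we use about conjugate mappings are proved along the way.

\section{Preliminaries and notations}

Fix $k\in\inte K$ for the rest of the paper. We shall use freely that
$K+\inte K=\inte K$, that $0_Y\notin\inte K$, and that, for each $w\in Y$,
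\begin{equation}\label{eq:unit}
w-tk\in-\inte K\quad\text{for all large } t.
\end{equation}
The last fact holds because $w/t-k\to-k$ as $t\to+\infty$.

Write $y_1<_Ky_2$ when $y_1-y_2\in-\inte K$. Set
$Y^\bullet:=Y\cup\{\pm\infty_Y\}$, with $-\infty_Y<_Ky<_K+\infty_Y$ for
$y\in Y$, and define $Z^\bullet$ likewise. The \emph{weak supremum} $\wsup M$
of $M\subset Y^\bullet$ \cite{Tanino} consists of those $v\in Y^\bullet$ such
that no $m\in M$ satisfies $v<_Km$, while every $v'<_Kv$ satisfies $v'<_Km$
for some $m\in M$. The next lemma is known in other forms (cf.\ \cite{Tanino}
and \cite[Lemma 2.2]{DL}).

\begin{lemma}\label{lem:line}
Let $\emptyset\ne M\subset Y$ and suppose that $O:=M-\inte K\neq Y$. For each
$w\in Y$ there is $\tau\in\R$ such that
\[
w+\tau k\in\wsup M\qquad\text{and}\qquad
\big(w+tk\in O\iff t<\tau\big).
\]
\end{lemma}

\begin{proof}
As $O$ is open and $O-K=O$, the set $J:=\{t: w+tk\in O\}$ is open and contains
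every number smaller than one of its elements. It is nonempty by
\eqref{eq:unit}. If $w'\in Y\setminus O$, then $w'\in w+tk-K$ for large $t$,
and such $t$ lie outside $J$. Thus $J={]-\infty,\tau[}$ with $\tau\in\R$. The
point $v:=w+\tau k$ is not in $O$. If $v'\in Y$ and $v'<_Kv$, then
$v'<_Kw+tk$ for some $t<\tau$, so $v'\in O$. Hence $v\in\wsup M$.
\end{proof}

For $H\colon X\to Y^\bullet$, put $\dom H:=\{x: H(x)\ne+\infty_Y\}$ and
$\epi H:=\{(x,y)\in X\times Y: y\in H(x)+K\}$. The mapping $H$ is called
\begin{itemize}
\item \emph{proper} if $\dom H\neq\emptyset$ and $H$ omits the value
$-\infty_Y$;
\item \emph{$K$-convex} if $\epi H$ is convex, and \emph{$K$-epi closed} if
$\epi H$ is closed;
\item \emph{positively $K$-lsc} if $y^*\circ H$ is lower semicontinuous for
every nonzero $y^*$ in the dual cone $K^+:=\{y^*\in Y^*: y^*\ge0\text{ on }K\}$.
\end{itemize}
The same terms apply to mappings into $Z^\bullet$, with $S$ in place of $K$.
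The composition of a proper mapping with a linear operator is given the value
$+\infty$ outside the domain of that mapping. The indicator mapping $I_C$
equals $0_Y$ on $C$ and $+\infty_Y$ elsewhere.

The space $\L(X,Y)$ of continuous linear operators carries the topology of
pointwise convergence. The \emph{conjugate mapping} of $H$ and its epigraph are
\begin{gather*}
H^*(L):=\wsup\{L(x)-H(x):x\in X\},\\
\epi H^*:=\{(L,y)\in\L(X,Y)\times Y: y\in H^*(L)+K\}.
\end{gather*}

\begin{lemma}[{\cite[Theorem 3.1]{DGLM}}]\label{lem:char}
If $H\colon X\to Y^\bullet$ is proper, then
\begin{equation}\label{eq:char}
(L,y)\in\epi H^*\iff H(x)-L(x)+y\notin-\inte K,\ \ \forall x\in\dom H.
\end{equation}
\end{lemma}

\begin{proof}
Let $M:=(L-H)(\dom H)$ and $O:=M-\inte K$. Then $H^*(L)=\wsup M$, and the
right-hand side says that $y\notin O$. If $y\in v+K$ with $v\in\wsup M$, then
$v\in Y\setminus O$, and so $y\notin O$. If $y\notin O$, Lemma~\ref{lem:line}
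gives $\tau\le0$ with $y+\tau k\in\wsup M$, and so $y\in\wsup M+K$.
\end{proof}

\section{Basic tools: Sectional convexity and separation}

\subsection{Sections of epigraphs of conjugate mappings}

For $x^*\in X^*$, let $k\cdot x^*$ be the operator $x\mapsto\la x^*,x\ra k$,
and define $k\cdot z^*$ in the same way for $z^*\in Z^*$. Let $\Aff(X)$ be the
space of continuous real affine functions on $X$. For
$h=\la x^*,\cdot\ra-r\in\Aff(X)$, put
\[
k\cdot h:=(k\cdot x^*,rk)\in\L(X,Y)\times Y.
\]
The map $h\mapsto k\cdot h$ is linear. It is continuous for pointwise
convergence, because $r=-h(0_X)$ and $x^*=h-h(0_X)$. Its range is the closed
subspace
\[
E_k:=\{(L,y): L(X)\subset\R k,\ y\in\R k\}.
\]

\begin{definition}[\cite{DL}]
A set $\mathcal E\subset\L(X,Y)\times Y$ is \emph{$k$-sectionally convex}
(resp., \emph{$k$-sectionally closed}) if it meets every translate of $E_k$ in
a convex (resp., closed) set. The smallest such set containing $\mathcal E$ is
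written $\sco_k\mathcal E$ (resp., $\scl_k\mathcal E$).
\end{definition}

Closed sets are $k$-sectionally closed, so
$\scl_k\mathcal E\subset\cl\mathcal E$. On the translate $(L,y)+E_k$, the
equivalence \eqref{eq:char} reads
\begin{multline}\label{eq:section}
(L,y)+k\cdot h\in\epi H^*\\
\iff H(x)-L(x)+y-h(x)k\notin-\inte K,\ \ \forall x\in\dom H.
\end{multline}

\begin{proposition}[\cite{DGLL,DL}]\label{prop:easy}
If $H\colon X\to Y^\bullet$ is proper, then $\epi H^*$ is closed and
$k$-sectionally convex.
\end{proposition}

\begin{proof}
For each $x$, the condition in \eqref{eq:char} defines a closed set of pairs
$(L,y)$. The condition in \eqref{eq:section} confines $h(x)$ to an interval,
since it remains true when $h(x)$ is decreased. It therefore defines a convex
set of functions $h$.
\end{proof}

\subsection{Separation in product spaces}

We use the strict separation theorem in its textbook form
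\cite[Theorem 3.4(b)]{Rudin}: \emph{if $\Omega$ and $\Delta$ are disjoint
nonempty convex subsets of a locally convex space, with $\Omega$ closed and
$\Delta$ compact, then $\sup_\Omega\Lambda<\min_\Delta\Lambda$ for some
continuous linear functional $\Lambda$.}

A product of locally convex spaces is locally convex. A continuous linear
functional on it depends on finitely many coordinates only. Indeed, it is
bounded on some basic neighborhood of the origin, and so vanishes on every
subspace contained in that neighborhood.

\section{Epigraphs of conjugate mappings via a single separation}

Let $\L_+(S,K)$ be the set of $T\in\L(Z,Y)$ with $T(S)\subset K$, and
$\L^w_+(S,K)$ the set of those with $T(S)\cap(-\inte K)=\emptyset$. The
\emph{qualifying sets} of (RVP), taken from \cite{DL}, \cite{Robust} and
\cite{DL18} respectively, are
\begin{align*}
\A_k&:=\bigcup_{(z^*,u)\in S^+\times\U}\epi(F+I_C+(k\cdot z^*)\circ G_u)^*,\\
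\A&:=\bigcup_{(T,u)\in\L_+(S,K)\times\U}\epi(F+I_C+T\circ G_u)^*,\\
\B&:=\bigcup_{(T,u)\in\L^w_+(S,K)\times\U}\ \bigcap_{v\in I^*_{-S}(T)}
\big[\epi(F+I_C+T\circ G_u)^*+(0_\L,v)\big].
\end{align*}
Here $I^*_{-S}(T)=\wsup T(-S)$. For $T\in\L^w_+(S,K)$ this is a subset of $Y$,
because $0_Y\in T(-S)$ and $0_Y\notin T(-S)-\inte K$. All the mappings
conjugated above are proper, since they are finite on $A\cap\dom F$.

\begin{proposition}[{\cite[Proposition 4.1]{DL}}]\label{prop:incl}
One has $\A_k\subset\A\subset\B\subset\epi(F+I_A)^*$.
\end{proposition}

\begin{proof}
The first inclusion holds because $k\cdot z^*\in\L_+(S,K)$ for $z^*\in S^+$.

Let $T\in\L_+(S,K)$. Then $T\in\L^w_+(S,K)$. Each $v\in\wsup T(-S)$ satisfies
$v-\delta k\in T(-S)-\inte K\subset-K$ for all $\delta>0$, so $v\in-K$. An
epigraph containing $(L,y)$ therefore contains $(L,y-v)$. Thus $\A\subset\B$.

Let $(L,y)$ lie in the member of $\B$ indexed by $(T,u)$. Suppose that
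$F(x)-L(x)+y\in-\inte K$ for some $x\in A\cap\dom F$. Then
\[
w:=F(x)+T(G_u(x))-L(x)+y\in T(-S)-\inte K.
\]
Lemma~\ref{lem:line} gives $\tau>0$ with $v:=w+\tau k\in I^*_{-S}(T)$. Now
$w-v\in-\inte K$, which by \eqref{eq:char} contradicts
$(L,y-v)\in\epi(F+I_C+T\circ G_u)^*$. Hence $(L,y)\in\epi(F+I_A)^*$.
\end{proof}

The main theorem uses the following hypothesis.

\medskip
\begin{tabular}{l|l}
$(\mathcal H)$ & $C$, $\epi F$ and $\epi G_u$ $(u\in\U)$ are closed convex sets.
\end{tabular}
\medskip

\begin{theorem}\label{thm:main}
If $(\mathcal H)$ holds then, for every $k\in\inte K$,
\[
\epi(F+I_A)^*=\cl(\sco_k\A_k)=\scl_k(\sco_k\A_k).
\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:easy} and \ref{prop:incl} give
\[
\scl_k(\sco_k\A_k)\subset\cl(\sco_k\A_k)\subset\epi(F+I_A)^*.
\]
Conversely, let $(L,y)\in\epi(F+I_A)^*$. Put $H:=F-L+y$ and
\[
D:=\{(x,t)\in(C\cap\dom F)\times\R: H(x)-tk\in-K\}.
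\]
This set is closed and convex: it is the intersection of $C\times\R$ with the
preimage of $\epi F$ under the continuous affine map
$(x,t)\mapsto(x,L(x)-y+tk)$. Fix $x_0\in A\cap\dom F$ and, by \eqref{eq:unit},
a number $t_0\ge0$ with $(x_0,t_0)\in D$.

Given $\eps>0$ and a nonempty finite set $N\subset X$, let
\[
P:=\co\{x_0\pm\eps^{-1}(x-x_0): x\in N\}.
\]
This polytope is compact and contains $x_0$.

\medskip
$\bullet$ \emph{Step 1. Separation.} In $(X\times\R)\times(X\times Z)^{\U}$,
consider the nonempty closed convex set $\Omega$ and the compact convex set
$\Delta$ given by
\[
\Omega:=D\times\prod_{u\in\U}\epi G_u,\qquad
\Delta:=\big\{\big((p,-\eps),(p,0_Z)_{u\in\U}\big):p\in P\big\}.
\]
A common point would give $p\in A\cap\dom F$ with
$H(p)\in-\eps k-K\subset-\inte K$, contrary to \eqref{eq:char}. So
$\sup_\Omega\Lambda<\min_\Delta\Lambda$ for a functional of the form
\[
\Lambda\big((x,t),(x_u,z_u)_{u\in\U}\big)=\big[\la x_0^*,x\ra-\lambda t\big]
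+\sum_{i=1}^n\big[\la x_i^*,x_{u_i}\ra-\la z_i^*,z_{u_i}\ra\big],
\]
where $u_1,\dots,u_n\in\U$ are distinct and $n\geq1$ (add a zero term if
necessary). Let $r_0,\dots,r_n$ be the suprema of the brackets over the
corresponding factors of $\Omega$. Their sum is $\sup_\Omega\Lambda$, so they
are finite. The affine functions $a_i:=\la x_i^*,\cdot\ra-r_i$ and
$a:=a_0+\dots+a_n$ then satisfy
\begin{align}
a_0(x)&\le\lambda t&&\text{for }(x,t)\in D,\label{eq:a0}\\
a_i(x)&\le\la z_i^*,z\ra&&\text{for }(x,z)\in\epi G_{u_i},\ 1\le i\le n,
\label{eq:ai}\\
a(p)&>-\lambda\eps&&\text{for }p\in P.\label{eq:a}
\end{align}
Since $x_0\in A$, each $\epi G_{u_i}$ contains $\{x_0\}\times S$. By
\eqref{eq:ai}, for $i\ge1$ we have $a_i(x_0)\le0$, and $z_i^*$ is bounded
below on the cone $S$, that is, $z_i^*\in S^+$. Now \eqref{eq:a0} and
\eqref{eq:a} yield
\[
-\lambda\eps<a(x_0)\le\lambda t_0.
\]
Thus $\lambda(t_0+\eps)>0$, so $\lambda>0$. Dividing $\Lambda$ by $\lambda$,
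we may assume that $\lambda=1$. The number $c:=a(x_0)+\eps$ then satisfies
$0<c\le t_0+\eps$.

\medskip
$\bullet$ \emph{Step 2. Points of $\A_k$.} For $1\le i\le n$, put
\[
h_i:=a_0+na_i-c.
\]
Let $x\in C\cap\dom F\cap\dom G_{u_i}$ and
$t:=h_i(x)-\la nz_i^*,G_{u_i}(x)\ra$. By \eqref{eq:ai},
$t\le a_0(x)-c<a_0(x)$. Hence $(x,t)\notin D$ by \eqref{eq:a0}, which means
that
\[
F(x)+\la nz_i^*,G_{u_i}(x)\ra k-L(x)+y-h_i(x)k\notin-K.
\]
By \eqref{eq:section},
\begin{equation}\label{eq:member}
(L,y)+k\cdot h_i\in\epi\big(F+I_C+(k\cdot nz_i^*)\circ G_{u_i}\big)^*
\subset\A_k.
\end{equation}

\medskip
$\bullet$ \emph{Step 3. Convergence of their mean.} Let
\[
h_{N,\eps}:=\frac1n\sum_{i=1}^nh_i=a-c=a-a(x_0)-\eps.
\]
For $x\in N$, applying \eqref{eq:a} at the two points
$x_0\pm\eps^{-1}(x-x_0)$ gives $|a(x)-a(x_0)|<\eps c$. Therefore
\[
|h_{N,\eps}(x)|\le\eps(1+t_0+\eps),\qquad\forall x\in N.
\]
As $t_0$ does not depend on $(N,\eps)$, the net $(h_{N,\eps})$ tends pointwise
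to $0$ when $N$ increases and $\eps\downarrow0$. So
$(L,y)+k\cdot h_{N,\eps}\to(L,y)$, and \eqref{eq:member} gives
\[
(L,y)\in\cl\co\big[\A_k\cap((L,y)+E_k)\big]\subset\scl_k(\sco_k\A_k).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem 4.1 and Corollary 4.1 of \cite{DL}.
Their hypothesis $(\mathcal H_0)$ asks that $C$ be closed and convex, that
each $G_u$ be $S$-convex and $S$-epi closed, and that $F$ be $K$-convex and
positively $K$-lsc. It is well known that the last property makes $\epi F$
closed. Indeed, $K\neq Y$ is the intersection of the half-spaces
$\{y^*\ge0\}$ with $y^*\in K^+\setminus\{0\}$, so
\[
\epi F=\bigcap_{y^*\in K^+\setminus\{0\}}
\{(x,y):(y^*\circ F)(x)\le\la y^*,y\ra\},
\]
an intersection of closed sets. Thus $(\mathcal H_0)$ implies $(\mathcal H)$.
\end{remark}

The other representations in \cite{DL}, namely Theorem 4.2 and Corollary 4.2
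there, now follow under $(\mathcal H)$ as well.

\begin{corollary}\label{cor}
If $(\mathcal H)$ holds then, for every $k\in\inte K$,
\[
\epi(F+I_A)^*=\cl(\sco_k\A)=\cl(\sco_k\B).
\]
If moreover $\U$ is a singleton, then $\epi(F+I_A)^*=\cl\A_k=\cl\A=\cl\B$.
\end{corollary}

\begin{proof}
By Propositions~\ref{prop:easy} and \ref{prop:incl}, both $\cl(\sco_k\A)$ and
$\cl(\sco_k\B)$ lie between $\cl(\sco_k\A_k)$ and $\epi(F+I_A)^*$, which
coincide. If $\U$ is a singleton, then $n=1$ in the proof of
Theorem~\ref{thm:main}, so $(L,y)+k\cdot h_{N,\eps}$ itself belongs to $\A_k$.
Hence $\epi(F+I_A)^*\subset\cl\A_k$, and the same two propositions finish the
proof.
\end{proof}

The next example shows that $(\mathcal H)$ is strictly weaker than
$(\mathcal H_0)$, and that it covers cases in which a separating functional
$y^*$ does not reduce the theorem to its scalar version.

\begin{example}\label{ex}
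Let $X=Y=C=\R^2$, $K=\R^2_+$, $Z=\R$ and $S=\R_+$, with the single constraint
mapping $G(x)=x_2$. Put $F(x)=(x_1^2/x_2,\,x_1)$ if $x_2>0$, $F(0_X)=0_Y$, and
$F(x)=+\infty_Y$ otherwise. Then
\[
\epi F=\{(x,y): x_2\ge0,\ y_1\ge0,\ x_1^2\le x_2y_1,\ x_1\le y_2\}
\]
is closed and convex, so $(\mathcal H)$ holds. For $y^*=(0,1)$, the function
$y^*\circ F$ is not lower semicontinuous at $(1,0)$, so $(\mathcal H_0)$ fails.

As $A\cap\dom F=\{0_X\}$, the pair $(0_\L,\bar y)$ with $\bar y=(-1,0)$ lies
in $\epi(F+I_A)^*$. Up to a scalar factor, $y^*$ is the only functional
separating $\bar y$ from $-F(A\cap\dom F)-\inte K=-\inte K$. For every
$\mu\geq0$, all points $(x^*,r)$ of $\epi(y^*\circ F+\mu G)^*$ have $x_1^*=1$.
The scalarized point $(y^*\circ0_\L,\la y^*,\bar y\ra)=(0_{X^*},0)$ is
therefore outside the closed convex hull of the union of these epigraphs.

Nevertheless $(0_\L,\bar y)\in\cl\A_k$, as Corollary~\ref{cor} asserts. To see
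this directly for $k=(1,1)$, take $\theta\in{]0,1[}$ and
$\mu=(1-\theta)^2/(4\theta)$. For $x_2>0$, the vector
$w=F(x)+\mu G(x)k+\bar y+\theta k$ satisfies
\[
\theta w_1+(1-\theta)w_2
=\frac{\theta}{x_2}\Big(x_1+\frac{1-\theta}{2\theta}\,x_2\Big)^2\ge0,
\]
and the left-hand side vanishes for $x=0_X$. So $w\notin-\inte K$ for all
$x\in\dom F$. Thus $(0_\L,\bar y+\theta k)\in\A_k$, and we let
$\theta\downarrow0$.
\end{example}

\section{Robust vector Farkas-type results}

Theorem~\ref{thm:main} extends the stable Farkas principle
\cite[Theorem 5.5]{DL} to $K$-epi closed objectives, by the same deduction as
in that paper.

\begin{theorem}[Stable robust convex vector Farkas lemma]
Let $(\mathcal H)$ hold, and let $k\in\inte K$, $\V\subset\L(X,Y)$ and
$\W\subset Y$. Then
\begin{equation}\label{eq:qc}
\cl(\sco_k\A_k)\cap(\V\times\W)=\A_k\cap(\V\times\W)
\end{equation}
if and only if $(\alpha)\Leftrightarrow(\beta)$ for every
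$(L,y)\in\V\times\W$, where
\begin{itemize}
\item[$(\alpha)$] $F(x)-L(x)+y\notin-\inte K$ for all $x\in A$;
\item[$(\beta)$] some $(z^*,u)\in S^+\times\U$ satisfies
$F(x)+((k\cdot z^*)\circ G_u)(x)-L(x)+y\notin-\inte K$ for all $x\in C$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:char} and Theorem~\ref{thm:main}, $(\alpha)$ means that
$(L,y)\in\cl(\sco_k\A_k)$. By \eqref{eq:char}, $(\beta)$ means that
$(L,y)\in\A_k$. The two conditions agree on $\V\times\W$ exactly when
\eqref{eq:qc} holds.
\end{proof}

\end{document}
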